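# Stochastic Decision Petri Nets without Safety or Acyclicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wittbold, Bernemann, Heckel, Heindel and König proved that it is $\mathsf{NP}^{\mathsf{PP}}$-complete to decide whether some constant policy gives a safe, acyclic, free-choice stochastic decision Petri net an expected reward above a threshold. We remove both safety and acyclicity. If the threshold comes with a tolerance, which may be exponentially small, the problem is $\mathsf{NP}^{\mathsf{PP}}$-complete for all free-choice nets, including unbounded nets with infinite runs. On safe acyclic free-choice nets the tolerance costs nothing, so the earlier upper bound is a special case. We also examine the remaining restrictions. Without tolerance the problem is undecidable for free-choice nets, and without free choice it is $\mathsf{PSPACE}$-hard. On safe acyclic free-choice nets, and already on free-choice occurrence nets, it is $\mathsf{PSPACE}$-complete for policies that see the marking and the visited places, and $\mathsf{NEXP}$-complete for policies that see only the marking.

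## 1 Introduction

Markov decision processes are the standard model for systems in which chance and choice interact. If a system is concurrent, its decision process is usually far larger than its description, and one would like to optimize on the description itself. Stochastic decision Petri nets (SDPNs), due to Wittbold et al. [19], are such a description. A controller may deactivate some transitions of a stochastic Petri net and is rewarded according to the set of places that get marked.

The main theorem of [19] concerns constant policies, which fix the deactivated transitions in advance, and nets that are safe, acyclic and free-choice (SAFC). It states that deciding whether some such policy has expected reward above a threshold is $\mathsf{NP}^{\mathsf{PP}}$-complete. The upper bound comes from simulating a run, so it needs runs of polynomial length. Infinite runs and non-constant policies are both named there as future work.

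This simulation does not extend to nets with cycles. In an unbounded net, the shortest run that marks a given place can be doubly exponentially long [11]. Whether a place can be marked at all is $\mathsf{PSPACE}$-hard already for safe free-choice nets (cf. [3]).

Our main result is that the $\mathsf{NP}^{\mathsf{PP}}$ bound nevertheless holds for **all free-choice nets**, for constant policies and a threshold with a tolerance $\varepsilon>0$ written in binary (Theorem 5.4). For SAFC nets this problem is equivalent to the exact one. The proof draws the outcomes of all conflicts in advance. We show that, with overwhelming probability, every place that is ever marked can then be marked within singly exponentially many steps. Failure to mark it has a short certificate, and the exponentially many random choices can be replaced by a short seed.

We then drop each remaining restriction in turn. The exact problem for free-choice nets is undecidable (Proposition 5.5). The problem with tolerance is $\mathsf{PSPACE}$-hard without free choice (Proposition 5.6). Finally, we determine the complexity of non-constant policies on SAFC nets and free-choice occurrence nets (Theorem 5.7).

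The main result is proved in the body of the paper. For the others, the body gives sketches and the appendix gives full proofs.

## 2 Preliminaries

All numbers in an input are rational and written in binary. "Polynomial" refers to the input length.

**Complexity Classes:** The class $\mathsf{PP}$ consists of the languages decided by majority vote of a polynomial-time machine with fair coins. A promise problem lies in a class if some language of the class contains all its positive instances and no negative one. Toda [18] proved $\mathsf{PP}^{\mathsf{PH}}\subseteq\mathsf{P}^{\mathsf{PP}}$. By binary search this gives the following.

**Fact 2.1.** *Let $A\in\mathsf{NP}$. Given a word $w$ and a unary number $s$, the number of $y\in\{0,1\}^s$ with $(w,y)\in A$ can be computed in polynomial time with a $\mathsf{PP}$ oracle.*

**Bounded Independence:** A random bit string is *$d$-wise independent* if any $d$ or fewer of its bits are jointly uniform. Such a string of length $2^\ell$ can be generated from a seed of $O(d\ell)$ bits, with each bit computable in time polynomial in $d$ and $\ell$. One evaluates a random polynomial of degree less than $d$ over an explicit binary field with at least $2^\ell$ elements and keeps one bit of each value.

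**Fact 2.2 (Bazzi [2]).** *There is a constant $a$ with the following property. Let $F$ be a DNF formula with at most $M$ terms, let $0<\delta\le 1/2$ and let $d\ge a\log^2(M/\delta)$. Then the probabilities that $F$ holds on a $d$-wise independent string and on a uniform string differ by at most $\delta$.*

**Stochastic Petri Nets:** A stochastic Petri net has finite sets $P$ of places and $T$ of transitions, pre- and post-sets ${}^\bullet t,t^\bullet\colon P\to\mathbb N_0$, positive rates $\Lambda(t)$ and an initial marking $m_0\colon P\to\mathbb N_0$. A transition $t$ is enabled at $m$ if ${}^\bullet t\le m$, and firing it yields $m-{}^\bullet t+t^\bullet$. In each step one enabled transition fires, with probability proportional to its rate. If none is enabled, the marking stays the same. After scaling, all rates are integers. We write $\Lambda(E)=\sum_{t\in E}\Lambda(t)$.

A net is

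- *ordinary* if all arc weights ${}^\bullet t(p)$, $t^\bullet(p)$ are at most 1;
- *safe* if it is ordinary and no reachable marking has two tokens on a place;
- *acyclic* if its graph has no directed cycle;
- *free-choice* if any two pre-sets are equal or have disjoint supports;
- an *occurrence net* if it is safe and acyclic, each place has at most one producing transition, initially marked places have none, and no node depends causally on two distinct transitions that share an input place.

We write FC, SAFC and FCON for free-choice nets, safe acyclic free-choice nets and free-choice occurrence nets. In [19] free-choice nets are also required to be ordinary. Our upper bound does not need this, and all our lower bounds use ordinary nets.

A *cell* $c$ of a free-choice net is a maximal set of transitions with a common pre-set ${}^\bullet c$. Each place is an input of at most one cell.

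## 3 Stochastic decision Petri nets and their policy problems

**Definition 3.1 ([19]).** An SDPN is a stochastic Petri net with a set $C\subseteq T$ of controllable transitions and a reward function $R\colon\mathcal P(P)\to\mathbb Q$, given by a list of its non-zero entries. If $M$ is the set of places marked at some time during a run, the payoff of the run is
$$V(M)=\sum_{Q\subseteq M}R(Q).$$

Before each step, a policy deactivates a set $D\subseteq C$ for that step. The policy is

- *constant* if $D$ is always the same;
- *marking-based* if $D$ is a function of the current marking;
- *positional* if $D$ is a function of the current marking and the set of places marked so far.

The value of a policy is its expected payoff. For a constant policy we denote it by $\mathbb V^D$. Given a class of policies, $\mathrm{opt}(N)$ is the supremum of their values on $N$. For a class $\mathcal N$ of nets we consider two problems.

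- $\mathcal N$-POL: given $N\in\mathcal N$ and $\theta>0$, decide whether $\mathrm{opt}(N)>\theta$.
- $\mathcal N$-GAP: given $N\in\mathcal N$ and $\theta,\varepsilon>0$ such that $\mathrm{opt}(N)\ge\theta+\varepsilon$ or $\mathrm{opt}(N)\le\theta$, decide whether the first case holds.

The theorem of [19] is that SAFC-POL is $\mathsf{NP}^{\mathsf{PP}}$-complete for constant policies. We use only its hardness part.

## 4 Free-choice decision nets as stack systems

Fix a free-choice SDPN and a constant policy $D$. Deleting $D$ leaves a free-choice net, whose transition set we again call $T$. The case $T=\emptyset$ is trivial, so assume that there are $n\ge1$ cells.

We resolve conflicts in advance, as in the stacks of Diaconis and Fulton [5] and in routed nets [9].

**Definition 4.1.** A *stack family* $\omega$ assigns to each cell $c$ an infinite sequence $\omega_c$ of transitions from $c$. A finite firing sequence from $m_0$ *follows* $\omega$ if, for every $c$, its transitions from $c$ form a prefix of $\omega_c$. Its *count vector* $x$ lists the lengths $x_c$ of these prefixes.

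Let $\mathit{pl}(\omega)$ be the set of places marked during some sequence that follows $\omega$. Define $\mathit{pl}_K(\omega)$ in the same way, allowing at most $K$ firings per cell.

In a *random* stack family all entries are independent, and an entry of $\omega_c$ equals $t$ with probability $\Lambda(t)/\Lambda(c)$.

For $t\in c$, let $\#_t(j)$ be the number of occurrences of $t$ among the first $j$ entries of $\omega_c$. For $x\in\mathbb N_0^n$ put
$$\mathrm{in}_p(x)=m_0(p)+\sum_c\sum_{t\in c}t^\bullet(p)\,\#_t(x_c).$$
Call $c$ *ready* at $x$ if $\mathrm{in}_p(x)\ge{}^\bullet c(p)\,(x_c+1)$ for all $p$.

Suppose that a sequence follows $\omega$ and has count vector $x$. The places it has marked are those with $\mathrm{in}_p(x)>0$. Since no two cells share an input place, the cells enabled at its end are those ready at $x$. As $\mathrm{in}_p$ is monotone, we also have:

$$\text{if } x\le y,\ x_c=y_c \text{ and } c \text{ is ready at } x, \text{ then } c \text{ is ready at } y. \tag{1}$$

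**Lemma 4.2.** *The set of places marked during a random run has the same distribution as $\mathit{pl}(\omega)$ for a random $\omega$.*

*Proof.* Generate a run as follows. In each step choose an enabled cell $c$ with probability proportional to $\Lambda(c)$, and fire the first unused entry of $\omega_c$. That entry is independent of the past, so the run has the correct distribution. It marks only places in $\mathit{pl}(\omega)$.

An enabled cell stays enabled until it fires, and in each step it is chosen with probability at least $1/\Lambda(T)$. So, almost surely, whenever a cell is enabled it fires later. Fix such a run.

We claim that every sequence following $\omega$ has its count vector dominated by that of a prefix of the run. Argue by induction on its length. Let a sequence with count vector $x$ be extended by a firing of $c$, and take a prefix with count vector $y\ge x$. If $y_c>x_c$, the same prefix works. Otherwise $c$ is ready at $y$ by (1), so the run fires $c$ later and a longer prefix works.

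By monotonicity of $\mathrm{in}_p$, the run marks all of $\mathit{pl}(\omega)$. ∎

Call $y\in\{0,\dots,K\}^n$ *$K$-stable* if no cell $c$ with $y_c<K$ is ready at $y$. Such a vector need not come from a firing sequence. The next lemma is a form of the least action principle for stack models [8].

**Lemma 4.3.** *We have $p\notin\mathit{pl}_K(\omega)$ if and only if some $K$-stable $y$ satisfies $\mathrm{in}_p(y)=0$.*

*Proof.* Follow $\omega$ for as long as possible with at most $K$ firings per cell. The resulting count vector $y$ is $K$-stable. If $p\notin\mathit{pl}_K(\omega)$, then $\mathrm{in}_p(y)=0$.

Conversely, let $y$ be $K$-stable with $\mathrm{in}_p(y)=0$. If $x\le y$ and $x_c=y_c<K$, then $c$ is not ready at $x$, by (1). By induction, every sequence following $\omega$ with at most $K$ firings per cell therefore has a count vector $x\le y$. Hence $\mathrm{in}_p(x)=0$. ∎

**Example 4.4.** Start with one token on $p_1$. Transitions $t_1$ and $t_2$ each consume one token from $p_1$. The first puts two tokens on $p_1$, and the second puts one on $p_2$. Transition $t_3$ consumes three tokens from $p_2$ and marks $p_3$. This net is cyclic and unbounded, with cells $\{t_1,t_2\}$ and $\{t_3\}$.

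Suppose that the first stack begins with $t_1t_2t_2$, and let $y=(3,0)$. Then $\mathrm{in}_{p_1}(y)=3<4$, $\mathrm{in}_{p_2}(y)=2<3$ and $\mathrm{in}_{p_3}(y)=0$. So $y$ is $K$-stable for every $K\ge3$ and certifies that $p_3$ is never marked.

We now show that a singly exponential $K$ suffices if every transition appears regularly in its stack. Let $W\ge1$ be the least power of two that bounds all weights ${}^\bullet t(p)$.

**Proposition 4.5.** *Let $G\ge1$ be an integer and $K=(GW)^n$. If $\#_t(jG)\ge j$ for all $t\in T$ and all $j\le K/G$, then $\mathit{pl}(\omega)=\mathit{pl}_K(\omega)$.*

*Proof.* Let $p\in\mathit{pl}(\omega)$ be initially unmarked. Let $\sigma$ be a shortest sequence that follows $\omega$ and marks $p$, and let $x$ be its count vector. Number the cells occurring in $\sigma$ as $c_1,c_2,\dots$ in the order in which they first appear when $\sigma$ is read backwards. We show by induction that
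$$x_{c_i}\le(GW)^i .$$

The last transition $t$ of $\sigma$ marks $p$, so by minimality it does not occur earlier. Since $\#_t(G)\ge1$, we get $x_{c_1}\le G$.

Let $i>1$ and suppose that $x_{c_i}>(GW)^i$. Write $\sigma=\sigma't\sigma''$, where $t$ is the last firing of $c_i$. Then $\sigma''$ is non-empty and uses only $c_1,\dots,c_{i-1}$. The prefix $\sigma'$ contains at least $(GW)^i$ firings of $c_i$. By assumption, $t$ therefore occurs in $\sigma'$ at least $B=W(GW)^{i-1}$ times.

We claim that $\sigma'\sigma''$ is a firing sequence. Consider an input place $q$ of a cell $c_j$ with $j<i$.

- If $t^\bullet(q)=0$, omitting $t$ does not reduce the number of tokens on $q$.
- If $t^\bullet(q)>0$, then $q$ receives at least $B$ tokens during $\sigma'$. Its only consumer is $c_j$, which by induction takes at most $W(GW)^j\le B$ tokens during all of $\sigma$.

So every firing in $\sigma''$ remains possible. The sequence $\sigma'\sigma''$ follows $\omega$, because we removed the last firing of a cell. It still marks $p$, which contradicts minimality. ∎

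**Corollary 4.6.** *Given the net and $0<\delta<1$, one can compute in polynomial time a power of two $K\ge2$ such that a random $\omega$ satisfies $\mathit{pl}(\omega)=\mathit{pl}_K(\omega)$ with probability at least $1-\delta$.*

*Proof.* Put $\lambda=\Lambda(T)$ and cut the first $K=(GW)^n$ entries of each stack into blocks of length $G$. A block misses a given transition of its cell with probability at most $e^{-G/\lambda}$. So the hypothesis of Proposition 4.5 fails with probability at most $|T|(GW)^ne^{-G/\lambda}$.

Let $A=\lceil\log_2(|T|W^n/\delta)\rceil$, and let $G$ be the least power of two with $G\ge\lambda^2(n+A)^2$. Then
$$G/\lambda\ge(n+A)\sqrt G\ge n\ln G+A,$$
so the failure probability is at most $\delta$. The number $K$ has polynomially many bits. ∎

## 5 Complexity analysis for free-choice decision nets

### 5.1 Complexity of constant policies with tolerance

We keep the setting of Section 4. The set $\mathit{pl}_K(\omega)$ depends on exponentially many stack entries, but checking a certificate from Lemma 4.3 needs only $|T|$ prefix counts. We therefore represent stacks so that prefix counts are cheap to compute. The construction adapts the interval-sum tree of Goldreich, Goldwasser and Nussboim [10].

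**Lemma 5.1.** *Given the net, $K=2^h\ge2$ and $0<\delta<1$, one can compute a polynomially bounded $\ell$ and associate with each $z\in\{0,1\}^{2^\ell}$ a family $\omega(z)$ of stacks of length $K$, such that:*

1. *for uniform $z$, the distribution of $\omega(z)$ is within total variation distance $\delta$ of that of a random stack family cut off after $K$ entries;*
2. *given $t$ and $j\le K$, the count $\#_t(j)$ in $\omega(z)$ can be computed in polynomial time with oracle access to $z$.*

*Proof.* *From stacks to bits.* For a cell $\{t_1,\dots,t_k\}$ take independent bit strings $\beta_1,\dots,\beta_{k-1}$ of length $K$. The bits of $\beta_i$ are independent and equal 1 with probability $\Lambda(t_i)/\Lambda(\{t_i,\dots,t_k\})$.

Put $t_1$ at the stack positions where $\beta_1$ is 1. Go through the remaining positions in order, reading successive bits of $\beta_2$, and put $t_2$ where the bit is 1. Continue in this way, and put $t_k$ in the positions left at the end. The stack has the correct distribution, and its prefix counts are obtained from $k-1$ prefix sums of the $\beta_i$.

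*Prefix sums.* Generate a bit string with parameter $\rho\in(0,1)$ from the top down. First draw its number of ones from the binomial distribution with parameters $K,\rho$. If a dyadic interval of length $2a$ contains $u$ ones, give $j$ of them to its left half with probability
$$\binom aj\binom a{u-j}\Big/\binom{2a}u .$$
This produces the correct distribution using $K$ draws. Any prefix sum is determined by at most $h+1$ draws along one path from the root.

*A single draw.* Both distributions are unimodal on a known subinterval of $\{0,\dots,K\}$. They have modes $\lfloor(K+1)\rho\rfloor$ and $\lfloor u/2\rfloor$, respectively. Let $f$ be either of them and let $\mu$ be this mode. Unimodality gives
$$f(j)\le\frac1{|j-\mu|+1}.$$

We use rejection sampling (cf. [4]). Let $J$ be the least power of two above $h$. A trial chooses $s\in\{0,\dots,J-1\}$ uniformly. It then chooses $j$ uniformly among the $2^{s+2}$ integers in $(\mu-2^{s+1},\mu+2^{s+1}]$. If $j$ is in the support of $f$ and $2^s\le|j-\mu|+1<2^{s+1}$, the trial accepts $j$ with probability $2^sf(j)\le1$. Otherwise it rejects.

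Each $j$ in the support belongs to exactly one $s$, so a trial accepts it with probability $f(j)/(4J)$. Perform $4Jb$ trials, using dyadic approximations of the acceptance probabilities with error at most $2^{-b}$. Return the first accepted value, or $\mu$ if there is none. The output always lies in the support of $f$. Its distribution is within distance $(4Jb+1)2^{-b}$ of $f$.

This takes time polynomial in $b$ and the input length. Indeed, $\ln f(j)$ is a linear combination of $\ln\rho$, $\ln(1-\rho)$ and a constant number of logarithms of factorials, with coefficients of absolute value at most $K$. Moreover, $\ln(v!)$ can be computed to $b'$ binary places in time polynomial in $b'$ and $\log v$: directly if $v\le b'$, and from $b'$ terms of Stirling's series otherwise.

*Assembly.* There are at most $|T|K$ draws in total. Choose a polynomially bounded $b$ such that each has error at most $\delta/(|T|K)$. Give each draw its own block of $z$ as its source of coins. The errors add up to at most $\delta$, and a prefix count evaluates polynomially many draws. Since every output lies in the appropriate support, every $z$ describes actual stacks. ∎

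**Proposition 5.2.** *Given a free-choice SDPN, a constant policy $D$ and $\varepsilon>0$, a rational number within $\varepsilon$ of $\mathbb V^D$ can be computed in polynomial time with a $\mathsf{PP}$ oracle.*

*Proof.* Assume $\varepsilon\le1$ and put $\delta=\varepsilon/\bigl(3+3\sum_Q|R(Q)|\bigr)$. By Lemma 4.2,
$$\mathbb V^D=\sum_QR(Q)\bigl(1-\mathbb P[Q\not\subseteq\mathit{pl}(\omega)]\bigr).$$
It suffices to approximate the probability within $3\delta$ for each $Q$ with $R(Q)\neq0$.

Take $K$ from Corollary 4.6 and $\omega(z)$ from Lemma 5.1. Let $F_Q(z)$ be the predicate $Q\not\subseteq\mathit{pl}_K(\omega(z))$. For uniform $z$, its probability is within $2\delta$ of the one we want.

By Lemma 4.3, $F_Q(z)$ holds exactly if there are $p\in Q$ and $y\in\{0,\dots,K\}^n$ such that $y$ is $K$-stable and $\mathrm{in}_p(y)=0$. The pair $(p,y)$ has polynomial length. By Lemma 5.1 it can be checked in polynomial time, reading at most $q$ bits of $z$ for some polynomially bounded $q$.

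For fixed $(p,y)$ this check is a decision tree of depth at most $q$. Hence $F_Q$ is a DNF formula in the bits of $z$ with at most
$$M=|P|\,(K+1)^n\,2^q$$
terms, and $\log M$ is polynomially bounded.

Choose a polynomially bounded $d$ as in Fact 2.2, and generate a $d$-wise independent $z$ from a seed of polynomial length. This changes the probability of $F_Q$ by at most $\delta$. Each bit of $z$ is now computable from the seed in polynomial time. So $F_Q$ becomes an $\mathsf{NP}$ predicate of the input and the seed, with witness $(p,y)$. By Fact 2.1 we can count the seeds that satisfy it. ∎

Next we check that the tolerance loses nothing in the setting of [19].

**Lemma 5.3.** *For constant policies, SAFC-POL reduces to SAFC-GAP in polynomial time, with the net and the threshold unchanged.*

*Proof.* A finite firing sequence of an acyclic net can be sorted topologically, so that for each place all producing firings precede all consuming ones. In a safe acyclic net, each place therefore receives at most one token, counting the initial marking. So a cell with non-empty pre-set fires at most once. A transition with empty pre-set has empty post-set, by safety.

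Thus $\mathit{pl}(\omega)$ depends only on the first entry of each stack. Let $b$ be a common denominator of $\theta$ and the rewards. Then $\mathbb V^D-\theta$ is an integer multiple of $1/(b\prod_c\Lambda(c))$, where $c$ ranges over the cells left after deleting $D$. With $T$ the original transition set, take $\varepsilon=1/(b\,\Lambda(T)^{|T|})$. For every $D$, the inequality $\mathbb V^D>\theta$ now implies $\mathbb V^D\ge\theta+\varepsilon$. ∎

**Theorem 5.4.** *For constant policies, FC-GAP is $\mathsf{NP}^{\mathsf{PP}}$-complete. The upper bound allows cyclic and unbounded nets, with arc weights, initial marking, rates, rewards and tolerance all written in binary.*

*Proof.* Guess $D\subseteq C$ and approximate $\mathbb V^D$ within $\varepsilon/3$ by Proposition 5.2. Accept if the result exceeds $\theta+\varepsilon/2$. Some guess is accepted if $\mathrm{opt}(N)\ge\theta+\varepsilon$, and none is accepted if $\mathrm{opt}(N)\le\theta$.

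Hardness follows from the hardness of SAFC-POL [19] and Lemma 5.3. ∎

### 5.2 Complexity without tolerance or without free choice

The tolerance in Theorem 5.4 cannot be removed.

**Proposition 5.5.** *For constant policies, FC-POL is complete for the recursively enumerable sets. It is undecidable already for ordinary nets with all rates 1, no controllable transitions and three non-zero rewards, each equal to $\pm1$.*

*Proof sketch.* The net simulates a two-counter machine and carries a sign, which is paid out on halting. It cannot test a counter for zero. Instead, each run that wrongly takes a zero branch is matched by an equally likely run with the opposite sign. Only the correct simulation contributes to the expectation. See Appendix A. ∎

Unless $\mathsf{NP}^{\mathsf{PP}}=\mathsf{PSPACE}$, both free choice and the tolerance are needed even for safe nets. This follows from standard Turing machine simulations (cf. [3]), which Appendix A recalls.

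**Proposition 5.6.** *For constant policies, GAP is $\mathsf{PSPACE}$-hard on safe nets, and POL is $\mathsf{PSPACE}$-hard on safe free-choice nets.*

### 5.3 Complexity of non-constant policies

For constant policies, FCON-POL is only $\mathsf{NP}$-complete [19]. The difference between FCON and SAFC disappears once the policy can observe the run.

**Theorem 5.7.** *For both FCON and SAFC, the problems POL and GAP are*

1. *$\mathsf{PSPACE}$-complete for positional policies;*
2. *$\mathsf{NEXP}$-complete for marking-based policies.*

*Hardness holds for nets with all rates 1 in which each transition has one input place and at most one output place, and each rewarded set has at most three places.*

*Proof sketch.* The upper bounds use backward induction. For the lower bounds, each variable of a formula gets its own tree-shaped component. The components never synchronize, but long paths act as clocks. With high probability, the variables receive their values in a prescribed order. A transition with empty post-set can also remove a value from the marking at a prescribed time. A positional policy remembers that value, whereas a marking-based policy loses it. The first case encodes quantified Boolean formulas, and the second encodes succinct 3-colourability. See Appendix B. ∎

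## 6 Conclusion

Up to an exponentially small tolerance, optimizing a constant policy has the same complexity for all free-choice nets as for safe acyclic ones. Exact thresholds make the general problem undecidable. Non-constant policies make it $\mathsf{PSPACE}$- or $\mathsf{NEXP}$-complete already on free-choice occurrence nets.

**Related Work:** The closest work is [19], from which we take the model and the $\mathsf{NP}^{\mathsf{PP}}$ lower bound. Its upper bound is stated for nets with polynomially bounded runs, with no free-choice assumption. Esparza, Hoffmann and Saha [6] compute expected additive rewards in polynomial time for sound free-choice workflow nets.

Abdulla, Ben Henda and Mayr [1] approximate coverability probabilities in general probabilistic vector addition systems by enumerating paths. Faure et al. [7] study such procedures for probabilistic well-structured systems. An exact threshold problem for upward-closed targets is shown undecidable in [1]. Proposition 5.5 concerns free-choice nets and uses signed rewards.

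Several tools in our main proof are known. Stacks and the irrelevance of the firing order appear in [5, 9], the least action principle in [8], and the prefix-sum tree in [10]. Replacing the random oracle of an $\mathsf{NP}$ computation by a short seed is an idea of Nisan and Wigderson [13]. Proposition 4.5 is in the spirit of Rackoff's shortening of covering sequences [17]. Free choice and regular stacks turn his doubly exponential bound into a singly exponential one, which makes the other tools applicable.

The scripts in Appendix B are variants of games against nature [14] and of dependency-quantified formulas [16]. Related jumps from $\mathsf{NP}^{\mathsf{PP}}$ to $\mathsf{PSPACE}$ occur in probabilistic planning [12].

**Future Work:** Our proof checks exponentially long runs through certificates and does not give an efficient sampler. It would be useful to know whether, in ordinary free-choice nets, the set of visited places can be sampled approximately in polynomial time. We also leave open the exact complexity of POL for acyclic free-choice nets that are not safe, and of GAP for non-constant policies on general free-choice nets.

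## A Proofs for Section 5.2

We write $A\to B$ for a transition with pre-set $A$ and post-set $B$. All rates are 1 and no transition is controllable.

A *program* has finitely many counters and locations. Each is represented by a place, and the initial location holds one token. Each location $l$ carries one of the following instructions.

- **Stop.** There is no transition.
- **Branch to distinct locations $l_1,\dots,l_j$.** Add $\{l\}\to\{l_i\}$ for each $i$.
- **Put $x$ and go to $l'$.** Add $\{l\}\to\{x,l'\}$.
- **Take $x$ and go to $l'$.** Add $\{l\}\to\{r_x,w_l\}$ and $\{w_l,a_l\}\to\{l'\}$.

Here $r_x,w_l,a_l$ are additional places. For every counter $x$ and every take location $h$ of the program, also add $\{x,r_x\}\to\{a_h\}$.

The net is ordinary and free-choice, and at most one cell is enabled at any time. Let $1/\kappa$ be the number of take locations. Taking an empty counter causes a deadlock. Taking a non-empty counter succeeds with probability $\kappa$, namely when $h=l$, and otherwise causes a deadlock.

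*Proof of Proposition 5.5.* The problem is recursively enumerable. Indeed, $\mathrm{opt}(N)>\theta$ holds exactly if, for some $D$ and $k$, the $2^{-k}$-approximation of $\mathbb V^D$ from Proposition 5.2 exceeds $\theta+2^{-k}$.

For hardness, take a deterministic two-counter machine with halting state $q_f$ and initial state $q_0\ne q_f$. Our program has locations $(q,s)$ for all states $q$ and signs $s\in\{+,-\}$, with separate auxiliary locations for each pair. It starts at $(q_0,+)$ and stops at $(q_f,\pm)$. Let *skip* abbreviate "put $d$; take $d$" for an additional counter $d$.

If $q$ increments $x$ and continues at $q'$, then $(q,s)$ executes "put $x$; skip; go to $(q',s)$".

Suppose that $q$ decrements $x$ and continues at $q'$ when $x>0$, and continues at $q''$ when $x=0$. Then $(q,s)$ branches three ways:

1. take $x$; go to $(q',s)$;
2. skip; go to $(q'',s)$;
3. take $x$; put $x$; go to $(q'',-s)$.

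For a machine configuration $\gamma$, start the net in the corresponding marking with sign $s$. Let $u_s(\gamma)$ be the probability of reaching $(q_f,+)$ minus that of reaching $(q_f,-)$. Exchanging the signs is a symmetry of the net, so $u_-=-u_+$.

Let $\gamma'$ be the successor of $\gamma$ in the machine. For an increment we have $u_+(\gamma)=\kappa\,u_+(\gamma')$. For a test with $x=0$, only branch 2 can succeed. For a test with $x>0$, branches 2 and 3 reach the same configuration with the same probability and opposite signs, so they cancel. In both cases $u_+(\gamma)=(\kappa/3)\,u_+(\gamma')$.

We have $u_+=1$ at halting configurations and $|u_+|\le1$ everywhere. Also $\kappa\le1/2$, since take locations come in pairs. Hence $u_+$ is positive at the initial configuration if the machine halts. Otherwise its absolute value is at most $2^{-j}$ for every $j$, so it is zero.

Set $R(\emptyset)=R(\{(q_f,+)\})=1$ and $R(\{(q_f,-)\})=-1$. The value of the net exceeds 1 exactly if the machine halts. ∎

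*Proof of Proposition 5.6.* Take a deterministic polynomial-space Turing machine and an input. Use places $(q,i)$ for the state and head position, and $x_{i,a}$ for symbol $a$ in tape cell $i$. The initial marking describes the initial configuration. Merge the accepting state places into one place $g$.

Represent each move by $\{(q,i),x_{i,a}\}\to\{(q',i'),x_{i,a'}\}$. This net is safe and deterministic. With $R(\{g\})=1$, its value is 1 if the machine accepts and 0 otherwise. Taking $\theta=\varepsilon=1/2$ proves the first claim.

For the second claim, use a program in which $(q,i)$ branches over all symbols $a$ and then executes "take $x_{i,a}$; put $x_{i,a'}$; go to $(q',i')$". Its net is safe and free-choice. It marks $g$ with positive probability exactly if the machine accepts. Take $R(\emptyset)=R(\{g\})=1$ and $\theta=1$. ∎

## B Proofs for Section 5.3

It suffices to prove the upper bounds for SAFC-POL and the lower bounds for FCON-GAP.

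### B.1 Upper bounds

Delete any transition with empty pre-set. By safety it changes nothing. As in Lemma 5.3, every run now has at most $|T|$ firings.

View markings as sets, and let $Q$ denote the places marked so far. Put $u_0(m,Q)=V(Q)$. Let $u_{j+1}(m,Q)$ be the maximum over $D\subseteq C$ of
$$\sum_{t\in E}\frac{\Lambda(t)}{\Lambda(E)}\;u_j\bigl((m\setminus{}^\bullet t)\cup t^\bullet,\;Q\cup t^\bullet\bigr),$$
where $E$ is the set of enabled transitions outside $D$. If $E=\emptyset$, use $V(Q)$ in place of the sum.

At a reachable pair $(m,Q)$, the value $u_j(m,Q)$ is the same for all $j$ that bound the number of remaining firings. Choosing a maximizing $D$ thus defines a positional policy. By backward induction it is optimal, with value $u_{|T|}(m_0,m_0)$.

These numbers can have exponential length, so we evaluate them without storing them. Scale the rewards to integers and put $Z=\prod_{\emptyset\ne E\subseteq T}\Lambda(E)$. For $j\le|T|$, the values $Z^ju_j$ form an integer table of exponential size. Each table is obtained from the previous one by iterated sums, iterated products and comparisons. These operations are in uniform $\mathsf{NC}$, so they need space polylogarithmic in the table size, which is polynomial in the input length. Composing $|T|$ such computations, and recomputing bits on demand, takes polynomial space.

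For marking-based policies, guess the policy as a table of exponential size. Evaluate the same recursion with the guessed sets $D$ in exponential time. This gives membership in $\mathsf{NEXP}$.

### B.2 Lower bounds

A *script* consists of a 3-CNF formula with $k\ge1$ clauses and a list of $r\ge1$ instructions. The variables are partitioned into *coins* $X$ and *decisions* $Y$. The list contains $\mathrm{decide}(y)$ once for each $y\in Y$. For each $x\in X$ it contains $\mathrm{draw}(x)$ once and, later, $\mathrm{erase}(x)$ once.

Let $\mathrm{Past}(y)$ be the set of coins drawn before $\mathrm{decide}(y)$. Let $\mathrm{Vis}(y)$ consist of those that have not been erased by then.

A *strategy with recall* sets each $y$ to a Boolean function $f_y$ of the coins in $\mathrm{Past}(y)$. A *strategy without recall* uses only the coins in $\mathrm{Vis}(y)$. In either case, the value of the script is the maximal expected fraction of satisfied clauses when the coins are independent and uniform.

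**Lemma B.1.** *From a script and $\delta>0$ one can construct in polynomial time an FCON with the restrictions in Theorem 5.7, such that:*

- *its optimal positional value is within $\delta$ of the script's value with recall;*
- *its optimal marking-based value is within $\delta$ of the script's value without recall.*

*Proof.* *The net.* Let $L\ge2$ be an integer to be chosen below. Each variable gets a separate component, with one token on a place of depth 0. Uncontrollable transitions move the token from one depth to the next. At the end of each path, an uncontrollable transition with empty post-set removes it. All rates are 1.

- Let $x$ be drawn by instruction $i$ and erased by instruction $j$. Its component is a path up to depth $4iL$. There two transitions lead into branches 0 and 1, both ending at depth $4jL$. Let $p_x$ be the first place of branch 1.
- Let $y$ be decided by instruction $i$. Its component is a path ending in a place $p_y$ at depth $4iL+L$. Each place at depth $4iL,\dots,4iL+L-1$ also has a controllable *exit* transition with empty post-set.

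This is an FCON. Regard a variable $v$ as true if $p_v$ is marked during the run. The fraction of satisfied clauses is a multilinear polynomial of degree at most three in these truth values, with at most $8k$ monomials. Let $R(Q)$ be the coefficient of the monomial corresponding to $Q$. Then the payoff equals this fraction and lies in $[0,1]$.

*Clocks.* We generate runs in continuous time from the following independent data:

- for each component and depth $d$, an exponential holding time $H_d$, of rate 2 at the branching place of a coin and of rate 1 elsewhere;
- for each decision, a Poisson process of rate 1, whose points we call *attempts*;
- for each coin, a fair bit that selects its branch.

Both branches of a coin use the same holding times. A token that is still present leaves depth $d$ by an uncontrollable transition at time $S_d=H_0+\dots+H_d$. At an attempt for $y$, an exit of $y$ fires if it is enabled and not deactivated.

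Every enabled active transition thus fires at rate 1. By memorylessness, the sequence of firings has the distribution prescribed by the net and the policy.

Call the holding times and attempts the *clocks*. They are *good* if

1. $|S_d-d|\le L$ for all components and depths;
2. each decision, made by instruction $i$ say, has an attempt between its times $S_{4iL-1}$ and $S_{4iL+L-1}$.

Each $S_d$ has at most $6rL$ summands, and $|\mathbb ES_d-d|\le1$. Each summand satisfies $\mathbb E\,e^{\xi(H-\mathbb EH)}\le e^{\xi^2}$ for $|\xi|\le1/2$. Markov's inequality with $\xi=\pm1/(24r)$ gives
$$\mathbb P\bigl[|S_d-\mathbb ES_d|>L/2\bigr]\le2e^{-L/(96r)} .$$
Condition 2 fails for a given decision with probability $2^{-L}$. So the clocks fail to be good with probability at most
$$12r^2L\,e^{-L/(96r)}+r2^{-L}.$$
Choose $L$, polynomial in $r$ and $\log(1/\delta)$, so that this is at most $\delta$.

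With good clocks, instruction $i$ is carried out within the time interval
$$I_i=[4iL-L-1,\;4iL+2L].$$
For a draw, this means that the token enters a branch. For an erasure, the token disappears. For a decision, the token both reaches its first exit and disappears within $I_i$. These intervals are pairwise disjoint.

*From strategies to policies.* Given a strategy, activate the exits of $y$ exactly when all arguments of $f_y$ can be read and $f_y$ evaluates to 0. A positional policy reads them from the visited places, and a marking-based policy from the current tokens. With good clocks, the arguments are readable throughout the interval of $y$, and condition 2 ensures that $y$ gets the value $f_y$. The policy therefore loses at most $\delta$ against the strategy.

*From policies to strategies.* Fix a policy and good clocks, and let $y$ be decided by instruction $i$. Up to the end of $I_i$, the run has used only the coins in $\mathrm{Past}(y)$. So the value of $y$ is a function of these coins.

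Suppose that the policy is marking-based. During $I_i$, the components of earlier decisions and erased coins are empty. The tokens of later decisions and undrawn coins are at places determined by the clocks. So is the token of $y$, until it disappears. The remaining tokens are at places determined by the clocks and the coins in $\mathrm{Vis}(y)$. Whether some attempt removes the token of $y$ therefore depends only on the coins in $\mathrm{Vis}(y)$.

For fixed good clocks, the policy thus plays a strategy of the appropriate kind. Since the coins are independent of the clocks, its conditional expected payoff is at most the value of the script. The other clocks contribute at most $\delta$. ∎

The value of a script is either 1 or at most $1-\gamma$, where $\gamma=2^{-|X|}/k$. Apply Lemma B.1 with $\delta=\gamma/4$, and put $\theta=1-3\gamma/4$ and $\varepsilon=\gamma/2$. This reduces the question whether a script has value 1 to FCON-GAP. It remains to show that this question is hard.

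*With recall.* Take a quantified Boolean formula with a 3-CNF matrix. Draw the universal variables and decide the existential ones in the order of the prefix, and erase all coins at the end. The script has value 1 exactly if the formula is true. This proves $\mathsf{PSPACE}$-hardness.

*Without recall.* It is $\mathsf{NEXP}$-complete to decide whether a graph on $\{0,1\}^n$, given by a circuit $E(x,x')$ for its edge relation, is 3-colourable [15]. For two-bit words $a,a'$, build a circuit for
$$a\ne00\;\wedge\;(x=x'\Rightarrow a=a')\;\wedge\;(E(x,x')\Rightarrow a\ne a'). \tag{2}$$
Introduce variables $z$ for its gates. Take the 3-CNF formula stating that all gate values are correct and the output is true. The instructions, applied bit by bit, are
$$\mathrm{draw}(x);\ \mathrm{decide}(a);\ \mathrm{draw}(x');\ \mathrm{decide}(z);\ \mathrm{erase}(x);\ \mathrm{decide}(a');\ \mathrm{erase}(x').$$

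A strategy without recall chooses $a=f(x)$ and $a'=f'(x')$, and chooses $z$ as a function of $(x,x')$. If it has value 1, then (2) holds for all $x,x'$. Hence $f=f'$, and $f$ is a proper colouring with the colours $01,10,11$. Conversely, given such a colouring, use it for both $f$ and $f'$ and let $z$ be the resulting gate values. This strategy has value 1.

This proves $\mathsf{NEXP}$-hardness and completes the proof of Theorem 5.7. ∎
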